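# Sharp conditions for large-sample normality under stratified spatial sampling with application to canopy coverage estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total of an attribute over a planar region is often estimated by drawing one uniform site in each of $n$ strata. Barabesi, Franceschi and Marcheselli (2012) stated that the estimator is asymptotically normal for every Hölder attribute when the strata have diameters $O(n^{-1/2})$ and areas of order at least $n^{-1}$. It is shown that this holds on the Hölder class of order $\alpha$ if and only if $\alpha\ge1/2$, and that the area condition can be dropped if and only if $\alpha>(\sqrt5-1)/2$. Optimal variance lower bounds and optimal Berry–Esseen rates are obtained in both cases. Normality is then extended to Sobolev attributes and characterized for piecewise Lipschitz attributes with jumps. Finally, a variance estimator is given which yields asymptotically exact confidence intervals for every nonconstant attribute with a square-integrable gradient, with one site per stratum and strata of arbitrary shape.

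## 1. Introduction

Many environmental surveys concern a quantity, such as a pollutant concentration or a vegetation density, which has a value at each point of a region $A$. In design-based inference this quantity is a fixed function $y$, randomness comes only from the placement of the sample sites, and the usual target is

$$T=\int_A y(u)\,du \tag{1.1}$$

[see Cordy (1993)]. Under one-per-stratum Stratified Sampling (SS), the region is divided into $n$ strata and one site is drawn uniformly in each, independently across strata. The strata are often irregular, since they are produced by an algorithm [Brus, Spätjens and de Gruijter (1999)] or follow geographical boundaries.

With congruent square strata, SS is the Monte Carlo rule of Haber (1966), and its limit theory is well developed for smooth functions [Okamoto (1976), Barabesi and Marcheselli (2003, 2008)]. He and Zhu (2019) prove a variance lower bound and normality for nonconstant continuously differentiable functions, on cubic and Hilbert-curve strata. They also prove normality for piecewise smooth functions in dimension greater than two, and leave the planar case open. Chopin and Gerber (2024) treat higher-order versions of the cubic rule. For general partitions, Brandolini et al. (2019) bound the moments of the error under Besov regularity. The recent limit theory for two-stage spatial surveys by Chauvet, Bouriaud and Duong (2026) excludes the case of one point per cell.

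The closest work is Barabesi, Franceschi and Marcheselli (2012), hereafter BFM. For general strata, they prove that the variance is $O(n^{-1-\alpha})$ if $y$ is Hölder of order $\alpha$, and they state normality for all Hölder and piecewise Hölder functions. Their argument for normality uses a variance lower bound of order $n^{-2}$, which is asserted without proof in their Remark 1.

In this paper it is shown that this lower bound fails for every $\alpha<1$, and that normality itself fails for every $\alpha<1/2$, even on the square grid. The variance upper bound just quoted is unaffected. The exact range of validity of the normal approximation is then determined, together with its optimal rate. Normality is also proven under hypotheses weaker than those of BFM: the strata may be disconnected or very small, and $y$ may be discontinuous or unbounded. As in the papers above, normality is deduced from a variance lower bound. The new lower bounds come from counting the strata met by a line, and so do not depend on the shapes of the strata. The results lead to asymptotically exact confidence intervals, and they are applied to the line-intercept estimation of canopy coverage.

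## 2. Spatial total estimation

Let $A\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary, and let $a(\cdot)$ denote area. The function $y$ is Borel and square integrable, and continuity of $y$ always refers to the closure of $A$. For each $n$ in an infinite set of integers, let $A_1,\ldots,A_n$ be Borel sets with areas $a_i>0$ which partition $A$ up to null sets. If $V_1,\ldots,V_n$ are independent and $V_i$ is uniform on $A_i$, then

$$\widehat T_n=\sum_{i=1}^n a_i\,y(V_i) \tag{2.1}$$

is unbiased for $T$. Its variance is denoted by $\sigma_n^2$. When $\sigma_n>0$, let

$$\Delta_n=\sup_x\bigl|P(\widehat T_n-T\le x\sigma_n)-\Phi(x)\bigr|,$$

where $\Phi$ is the standard normal distribution function. Large-sample normality means that $\Delta_n\to0$.

Let $d_n$ be the largest stratum diameter. The two conditions of BFM are

$$d_n^2\le b/n \tag{2.2}$$

and

$$a_i\ge c/n,\qquad i=1,\ldots,n, \tag{2.3}$$

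for constants $b,c>0$. *Condition (2.2) is assumed throughout, while (2.3) is assumed only where it is mentioned.*

First, let $y$ be a nonconstant Hölder function of order $\alpha\in(0,1]$, that is, $|y(u)-y(v)|\le H\|u-v\|^\alpha$. Put

$$\beta_1=\frac32+\frac1{2\alpha},\qquad \gamma_1=\frac{(2\alpha-1)(\alpha+1)}{4\alpha},\qquad \beta_2=1+\frac1\alpha,\qquad \gamma_2=\frac{\alpha^2+\alpha-1}{2\alpha}.$$

If (2.3) holds and $\alpha<1$, Result 3 in the Appendix gives

$$n^{\beta_1}\sigma_n^2\to\infty,\qquad \Delta_n=o(n^{-\gamma_1}). \tag{2.4}$$

Without (2.3), and for every $\alpha\le1$, Result 2 gives

$$\liminf_n n^{\beta_2}\sigma_n^2>0,\qquad \Delta_n=O(n^{-\gamma_2}). \tag{2.5}$$

In particular, $\Delta_n=O(n^{-1/2})$ for every nonconstant Lipschitz function.

None of these orders can be improved by any prescribed factor, however slowly it varies with $n$ (Result 4 and Remark 2). Moreover, normality can fail under (2.3) when $\gamma_1<0$, and without (2.3) when $\gamma_2\le0$ (Results 4 and 5). Thus *large-sample normality holds for all nonconstant Hölder functions of order $\alpha$ and all admissible stratifications if and only if*

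$$\alpha\ge\frac12\ \text{ under (2.2) and (2.3)},\qquad \alpha>\frac{\sqrt5-1}2\ \text{ under (2.2) alone}. \tag{2.6}$$

The counterexamples have compact connected strata, as BFM require. For $\alpha<1/2$ they use the ordinary square grid.

These counterexamples are nearly constant on most strata, and a weak assumption excludes such behavior. Call $y$ *diffuse* if, for a non-null family of parallel lines, the law of $y$ at a uniform point of the part of the line inside $A$ has a nonzero absolutely continuous component. Let $\omega_n$ be the largest oscillation of $y$ on a stratum. By Result 2, every diffuse function satisfies

$$\liminf_n n^2\sigma_n^2>0,\qquad \Delta_n=O(\omega_n). \tag{2.7}$$

Hence normality holds for every continuous diffuse function, whatever its modulus of continuity.

Continuity can also be dispensed with. Let $W^{1,p}$ be the Sobolev space of functions in $L^p(A)$ with weak gradient in $L^p(A)$, and write $\asymp$ for sequences of the same order. By Result 6, every $y\in W^{1,2}$ which is not almost everywhere constant satisfies

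$$\sigma_n^2\asymp n^{-2},\qquad \Delta_n\to0, \tag{2.8}$$

and $\Delta_n=O(n^{-1/2})$ if in addition $y\in W^{1,3}$. Under (2.3), normality also holds for every bounded nonconstant $y\in W^{1,1}$. Without boundedness, $W^{1,2}$ cannot be replaced by $W^{1,p}$ for any $p<2$ (Remark 3).

Finally, consider an attribute with jumps. Let $y=y_0+y_1\mathbf 1_C$ be diffuse, where $y_0$ and $y_1$ are Lipschitz, $\inf|y_1|>0$, and $C$ is any Borel set. The extent to which $C$ cuts across the strata is measured by

$$J_n=n^2\sum_{i=1}^n a(A_i\cap C)\,a(A_i\setminus C).$$

Result 7 gives

$$\sigma_n^2\asymp\frac{1+J_n}{n^2},\qquad \Delta_n=O\Bigl(\frac{J_n+n^{-1/2}}{(1+J_n)^{3/2}}\Bigr), \tag{2.9}$$

and shows that, *under (2.3), normality holds if and only if $\{J_n\}$ has no limit point in $(0,\infty)$.*

As an example, take the $m\times m$ grid on the unit square, $C=\{u_1\le x\}$ with $x=\sum_{k\ge1}2^{-2^k}$, and $y=(1+u_2)\mathbf 1_C$. Then $J_n=mp(1-p)$, where $p$ is the fractional part of $mx$. Hence $J_n\to1$ along $m=2^{2^k}$, and normality fails. This contradicts Remark 2 of BFM. Since dyadic grids are Hilbert-curve stratifications, it also answers the planar question of He and Zhu (2019) in the negative.

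## 3. Variance estimation

With one site per stratum, variance estimation must borrow information from neighboring strata. For Lipschitz functions and equal-size strata, BFM give a difference estimator whose bias is at most of the order of $\sigma_n^2$. Consistent estimators are available for differentiable functions on regular tessellations [Barabesi and Marcheselli (2003, 2008)]. The estimator below adapts the interpolation residuals of Gasser, Sroka and Jennen-Steinmetz (1986) to arbitrary planar strata. Residuals from a local fit are also used under fine stratification by Breidt, Opsomer and Sanchez-Borrego (2016).

Let $z_i$ be the centroid of $A_i$. Before sampling, choose three discs of radius $d_n$ whose centers form an equilateral triangle of side $10d_n$. The discs must be contained in $A\setminus A_i$ and in the disc $B(z_i,Md_n)$, where $M$ is a constant. For a suitable $M$ this is possible for all large $n$ (Result 8).

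For $k=1,2,3$, let $\bar V_{ik}$ and $\bar Y_{ik}$ be the area-weighted means of the sites and of the observed values over the strata meeting the $k$th disc. Let $\widehat y_i$ be the value at $z_i$ of the affine function which equals $\bar Y_{ik}$ at $\bar V_{ik}$ for $k=1,2,3$. The proposed estimator is

$$s_n^2=\sum_{i=1}^n a_i^2\bigl(y(V_i)-\widehat y_i\bigr)^2. \tag{3.1}$$

By Result 8, its bias is nonnegative for every $y$. In every case in which normality is established in Section 2,

$$\liminf_n P\bigl(|\widehat T_n-T|\le z s_n\bigr)\ge2\Phi(z)-1,\qquad z>0. \tag{3.2}$$

Moreover, for every nonconstant $y\in W^{1,2}$,

$$\frac{s_n^2}{\sigma_n^2}\stackrel{P}{\longrightarrow}1,\qquad \frac{\widehat T_n-T}{s_n}\stackrel{\mathcal L}{\longrightarrow}N(0,1). \tag{3.3}$$

Thus the interval is asymptotically exact for Lipschitz functions, under (2.2) alone. On the Hölder scale no more is possible: even on the square grid, no variance estimator is ratio-consistent for all nonconstant Hölder functions of a given order $\alpha<1$ (Result 9).

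## 4. An application to canopy coverage estimation

Let $C\subset A$ be the vegetated area, a Borel set with $a(C)>0$. In the protocol used by BFM, a transect of length $L$ and fixed direction, say horizontal, is centered at each site. The recorded attribute is

$$y(u)=\frac1L\int_{-L/2}^{L/2}\mathbf 1_C(u_1+x,u_2)\,dx. \tag{4.1}$$

To avoid edge corrections, suppose that the distance from $C$ to the boundary of $A$ exceeds $L/2$. Then $T=a(C)$.

On each horizontal line which meets $C$ in positive length, $y$ is Lipschitz, is not identically zero, and vanishes near the boundary of $A$. Hence $y$ is diffuse by Result 1(c), and the variance lower bound in (2.7) holds for every $C$.

Suppose that the boundary of $C$ meets each horizontal line in a set of zero length. Then $y$ is continuous, by dominated convergence in (4.1). Normality and (3.2) follow, even if the boundary is not rectifiable.

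Suppose finally that $C$ is a finite union of polygons with no horizontal side. The horizontal sections of $C$ at heights $s$ and $s'$ then differ by a set of length $O(|s-s'|)$, so $y$ is Lipschitz. In this case $\Delta_n=O(n^{-1/2})$, and $\widehat T_n\pm z s_n$ is an asymptotically exact interval for the coverage.

## 5. Concluding remarks

A small variance does not by itself justify a normal confidence interval under SS. A rough attribute may fit the strata so well that a few sites produce almost all of the sampling error. The thresholds in (2.6) give the exact Hölder regularity which prevents this, and (2.7) and (2.8) show that it does not occur for large classes of less regular attributes. For attributes with jumps, the outcome depends on the position of the strata through $J_n$.

All the results are asymptotic. The constants in the construction of (3.1) were chosen to simplify the proof, and its small-sample behavior has not been studied.

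## Appendix

The letters $\kappa$ and $K$ denote positive constants which do not depend on $n$ and may change from line to line. The classical limit theorems used below are in Feller (1971). The area formula and the basic facts on Sobolev functions are in Evans and Gariepy (1992).

Put $\bar y_i=\mathrm E[y(V_i)]$ and $X_i=a_i(y(V_i)-\bar y_i)$, and let $g_n$ equal $\bar y_i$ on $A_i$. Since $a_i\le d_n^2$, it follows that $a(A)/n\le d_n^2\le b/n$. From $\sigma_n^2=\sum_i a_i\int_{A_i}(y-g_n)^2$,

$$\sigma_n^2\ge\frac1n\Bigl(\int_A|y-g_n|\Bigr)^2,\qquad\text{and, under (2.3),}\qquad \sigma_n^2\ge\frac cn\int_A(y-g_n)^2. \tag{A.1}$$

The first inequality uses the Cauchy–Schwarz inequality twice. Define

$$\Lambda_n=\frac{d_n^2}{\sigma_n^3}\sum_{i=1}^n a_i^2\,\mathrm E|y(V_i)-\bar y_i|^3.$$

The Berry–Esseen inequality for independent summands, and $|y(V_i)-\bar y_i|\le\omega_n$, give

$$\Delta_n\le\frac K{\sigma_n^3}\sum_i\mathrm E|X_i|^3\le K\Lambda_n,\qquad \Lambda_n\le\frac{b\,\omega_n}{n\sigma_n}. \tag{A.2}$$

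Every upper bound on $\Delta_n$ below is proven for $\Lambda_n$. For a Hölder function $\omega_n=O(n^{-\alpha/2})$, and $\gamma_j=1+\alpha/2-\beta_j/2$. Hence only the variance bounds in (2.4), (2.5) and (2.7) require proof.

**Result 1.** *Let $S$ be a nonempty set of at most $N$ real numbers.*

*(a) If $f$ is Hölder on a compact interval $I$, with order $\alpha$, constant $H$ and range of length $\delta$, then for $p\ge1$*

$$\int_I\operatorname{dist}(f(t),S)^p\,dt\ge NH^{-1/\alpha}\Bigl(\frac\delta{6N}\Bigr)^{p+1/\alpha}.$$

*(b) If $f$ is Borel on a bounded Borel set $E\subset\mathbb R$, and the image $\mu$ of length under $f$ is not singular, then $\int_E\operatorname{dist}(f(t),S)\,dt\ge\kappa/N$, where $\kappa$ depends only on $f$.*

*(c) The hypothesis of (b) holds if $f$ is nonconstant and absolutely continuous on a subinterval of $E$.*

For (a), divide the range into $2N$ equal intervals. At least $N$ of them have no point of $S$ in their interior, and the middle third of each of these is at distance at least $\delta/(6N)$ from $S$. Since $f$ crosses this middle third, its preimage contains an interval of length at least $(\delta/(6NH))^{1/\alpha}$. The preimages are disjoint, and (a) follows.

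Part (b) is a standard quantization bound [see Graf and Luschgy (2000)]. There are $\varepsilon>0$ and a set $G$ of finite length $\rho>0$ on which $\mu$ dominates $\varepsilon$ times length. At least half of $G$ is at distance at least $\rho/(4N)$ from $S$. Hence the integral is at least $\varepsilon\rho^2/(8N)$.

For (c), the area formula shows that $f'=0$ almost everywhere on the preimage of any null set. If $\mu$ were singular, $f$ would therefore be constant on the subinterval. ∎

**Result 2.** *Nonconstant Hölder functions satisfy (2.5), and diffuse functions satisfy (2.7).*

In the Hölder case, put $\theta=1/\alpha$. Since $A$ is open and connected, $y$ is nonconstant on some segment in $A$. After a rotation, continuity gives a closed rectangle $I\times I'\subset A$ such that $y(\cdot,s)$ is nonconstant on $I$ for every $s\in I'$. In the diffuse case, put $\theta=1$ and take the given lines to be horizontal.

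Enclose the vertical projection of each stratum in an interval of length $d_n$, and let $N_n(s)$ count the intervals containing $s$. Then $\int N_n(s)\,ds\le\sqrt{bn}$. For almost every $s$, the function $g_n$ takes at most $N_n(s)$ values on the line at height $s$, apart from a null set.

Let $e_n(s)$ be the integral of $|y-g_n|$ along this line. By Result 1, the measurable function $\inf_nN_n(s)^\theta e_n(s)$ is positive on a non-null set. It therefore exceeds some $\kappa$ on a set of length $\rho>0$. By Markov's inequality, $N_n(s)\le2\sqrt{bn}/\rho$ on at least half of that set. Thus $\int_A|y-g_n|\ge\kappa n^{-\theta/2}$, and (A.1) gives $\sigma_n^2\ge\kappa n^{-1-\theta}$. ∎

**Result 3.** *Assume (2.3). If $y\in W^{1,1}$, then*

$$\liminf_n n^2\sigma_n^2\ge\kappa\int_A\|\nabla y\|^2, \tag{A.3}$$

*where the integral may be infinite. If $y$ is a nonconstant Hölder function of order $\alpha<1$, then (2.4) holds.*

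Take a closed rectangle $I\times I'\subset A$ and divide $I$ into equal intervals of length $\tau\le d_n$, with $\tau/d_n\to1$. The strata meeting a horizontal segment of length $\tau$ lie in a $3d_n\times2d_n$ rectangle. By (2.3), there are at most $N=\lceil6b/c\rceil$ of them. For $s\in I'$ outside a null set, put $f=y(\cdot,s)$ and

$$q_n(s)=\int_I\bigl(f(t)-g_n(t,s)\bigr)^2dt.$$

Suppose that $f$ is absolutely continuous, and let $I(x)$ be the small interval containing $x$. If $f'(x)$ exists, then $f$ differs from its tangent line by $o(\tau)$ on $I(x)$. Applying Result 1(a) to the tangent line, with order 1 and $p=2$, gives

$$\liminf_n\tau^{-3}\int_{I(x)}\bigl(f(t)-g_n(t,s)\bigr)^2dt\ge\frac{f'(x)^2}{216N^2}.$$

Integration over $x$ and Fatou's lemma yield

$$\liminf_n\tau^{-2}q_n(s)\ge\frac1{216N^2}\int_I f'(x)^2dx. \tag{A.4}$$

A function in $W^{1,1}$ has a version which is absolutely continuous on almost all horizontal and vertical segments. Integrate (A.4) over $s$, again by Fatou's lemma, and sum over finite families of nonoverlapping rectangles exhausting $A$. Doing the same vertically and using (A.1) proves (A.3).

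Now let $y$ be Hölder, take the rectangle of Result 2, and put $r=2+1/\alpha>3$. Let $f_\tau$ be the piecewise linear interpolant of $f$ at the division points. Result 1(a), applied on each small interval, gives

$$q_n(s)\ge\kappa\,\tau^{r-1}\int_I|f_\tau'|^r.$$

Suppose that $\tau^{1-r}q_n(s)$ is bounded along a subsequence. Along it, $f_\tau'$ is bounded in $L^r$ and $f_\tau\to f$ uniformly. By weak compactness, as in the classical criterion of F. Riesz, $f$ is absolutely continuous. Since $f$ is nonconstant, (A.4) then gives $\tau^{1-r}q_n(s)\ge\kappa\tau^{3-r}\to\infty$, a contradiction.

Hence $\tau^{1-r}q_n(s)\to\infty$ for almost every $s\in I'$. Fatou's lemma gives $d_n^{-1-1/\alpha}\int_A(y-g_n)^2\to\infty$, and (A.1) proves (2.4). ∎

**Remark 1.** Two standard consequences of classical theory are needed. Let $S_n=\sum_i\xi_i$ be the row sums of an array of independent centered variables, with $\operatorname{Var}[S_n]=1$.

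*(a) If $|\xi_i|\le\varepsilon_n\to0$ and $|\sum_i\mathrm E\xi_i^3|\ge\kappa\varepsilon_n$, then the Kolmogorov distance from $S_n$ to $N(0,1)$ is eventually at least a positive multiple of $\varepsilon_n$.*

Indeed, $\sum_i\mathrm E\xi_i^4\le\varepsilon_n^2$. Expanding the logarithm of the characteristic function gives, uniformly for $0\le t\le1$,

$$\mathrm E[\sin(tS_n)]=-\frac{t^3}6e^{-t^2/2}\sum_i\mathrm E\xi_i^3+O(\varepsilon_n^2).$$

Let $\chi(x)=\int\zeta(t)\sin(tx)\,dt$, where $\zeta\ge0$ is smooth, nonzero and compactly supported in $(0,1)$. Then $|\mathrm E\chi(S_n)|\ge\kappa\varepsilon_n$ eventually, while $\chi$ has mean zero under $N(0,1)$. The difference of the two means is at most the Kolmogorov distance times $\int|\chi'|<\infty$.

*(b) If $S_n$ converges in law to $N(0,1)$, then any uniformly bounded sequence of summands, one from each row, has variance tending to zero. If all the summands are uniformly bounded, then $\sum_i\mathrm E|\xi_i|^3\to0$.*

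If the first claim failed, a subsequence would express $N(0,1)$ as a convolution with a bounded nondegenerate factor. This contradicts Cramér's theorem that all factors of a normal law are normal. In the second claim the largest variance therefore tends to zero. Feller's theorem gives the Lindeberg condition, which for uniformly bounded summands implies the claim.

**Result 4.** *Let $A$ be the unit square, $0<\alpha<1$ and $j\in\{1,2\}$, and let $\eta_n>0$ tend to zero. There are stratifications satisfying (2.2), which are the square grids if $j=1$, and a nonconstant Hölder function of order $\alpha$, such that each of the following holds for infinitely many $n$:*

*(i) $\sigma_n^2<\eta_n^{-1}n^{-\beta_j}$;*

*(ii) $\sigma_n>0$ and $\Delta_n>\eta_nn^{-\gamma_j}$ if $\gamma_j\ge0$, or $\sigma_n>0$ and $\Delta_n>1/3$ if $\gamma_j<0$.*

For large $m$, put $n=jm^2$, $\lambda=\min(\log m,\eta_n^{-1/4})$ and $w=\lambda m^{-1/\alpha}$. Then $\lambda\to\infty$ and $mw\to0$. Each cell of the $m\times m$ grid consists of a *core*, the lower left square of side $1/m-w$, and an L-shaped *rim* of area at most $2w/m$. The strata are the cells if $j=1$, and the cores and rims if $j=2$.

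Let $\mathcal H$ be the closure of the Lipschitz functions in the norm $\|g\|_\infty+[g]_\alpha$, where $[g]_\alpha$ is the best Hölder constant. For fixed $n$, the variance is continuous on $\mathcal H$. Where it is positive, $\Delta_n$ is lower semicontinuous, because the Kolmogorov distance to $\Phi$ is lower semicontinuous under convergence in law. Thus (i) and (ii) define open sets.

By Baire's theorem, it suffices to show that every Lipschitz $f$ is the limit in $\mathcal H$ of a sequence whose $m$th term satisfies (i) at $n=jm^2$ for large $m$, and likewise for (ii). The elementary inequality

$$[g]_\alpha\le(2\|g\|_\infty)^{1-\alpha}[g]_1^\alpha \tag{A.5}$$

will be used.

Let $\phi$ be the continuous function on $[0,1]$ which equals $k/m$ on $[k/m,(k+1)/m-w]$, is linear on the remaining intervals, and has $\phi(1)=1$. Put $f_m(u)=f(\phi(u_1),\phi(u_2))$. Then $\|f_m-f\|_\infty\le K/m$ and $[f_m-f]_1\le K/(mw)$. By (A.5), $[f_m-f]_\alpha\le K\lambda^{-\alpha}\to0$.

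The function $f_m$ is constant on each core and has oscillation at most $K/m$ on each cell. If $j=1$, each cell contributes at most $Km^{-6}(mw)$ to the variance. If $j=2$, each rim contributes at most $K(w/m)^2m^{-2}$. Hence

$$\sigma_n^2(f_m)\le Km^{-4}(mw)^j=K\lambda^jm^{-2\beta_j}, \tag{A.6}$$

which gives (i).

For (ii), choose a Lipschitz $\psi:\mathbb R^2\to[0,1]$ vanishing outside $(0,1/2)^2$ such that, for $U$ uniform on the unit square, $Z=\psi(U)-\mathrm E\psi(U)$ has $\mathrm EZ^3>0$. Any close enough $L^1$ approximation to the indicator of $(0,1/2)^2$ will do. Put

$$\varepsilon=\lambda^{-1}m^{-\alpha},\qquad N=\lceil\lambda^5m^{4\gamma_j}\rceil.$$

Since $\gamma_j<1/2$, eventually $N\le m^2$. Obtain $y_m$ from $f_m$ by adding $\varepsilon\psi(mu-z)$ for $N$ cells with lower left corners $z/m$. By (A.5), the added function has norm $O(1/\lambda)$. Hence $y_m\to f$ in $\mathcal H$.

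For the attribute $y_m$, write $W_i=m^2X_i/\varepsilon=Y_i+Z_i$, where $Y_i$ comes from $f_m$ and $Z_i$ from the added function. Eventually $|Y_i|\le1$ and $|Z_i|\le1$. By (A.6),

$$\sum_i\mathrm EY_i^2\le K\lambda^{j+2}m^{4\gamma_j}=o(N).$$

Exactly $N$ of the $Z_i$ are nonzero, and their common law tends to that of $Z$. Since $|W_i^3-Z_i^3|\le3|Z_iY_i|+4Y_i^2$, the Cauchy–Schwarz inequality gives

$$\sum_i\mathrm EW_i^p=N\bigl(\mathrm EZ^p+o(1)\bigr),\qquad p=2,3.$$

If $\gamma_j\ge0$, then $N\to\infty$, and Remark 1(a) yields, for large $m$,

$$\Delta_n\ge\kappa N^{-1/2}\ge\kappa\lambda^{-5/2}n^{-\gamma_j}>\eta_nn^{-\gamma_j}.$$

If $\gamma_j<0$, then eventually $N=1$, and the standardized estimator converges in law to $Z/(\mathrm EZ^2)^{1/2}$. This law has an atom of mass at least $3/4$, so $\liminf\Delta_n\ge3/8$. This proves (ii). ∎

**Remark 2.** The order $n^{-1/2}$ is optimal for $\alpha=1$, even under (2.3). Take $y(u)=u_1$, with the cores and rims for $w=1/(2m)$ as strata. The variables $m^3X_i$ have a fixed symmetric law on the cores. On the rims they are distributed as a centered version of $R+B/2$, where $R$ is uniform on $[0,1/2]$ and $B$ is an independent Bernoulli variable with mean $2/3$. This law has nonzero third moment. Thus $\sigma_n^2\asymp n^{-2}$, and Remark 1(a) gives $\Delta_n\ge\kappa n^{-1/2}$.

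**Result 5.** *Under (2.2) alone, normality can fail for $\alpha=(\sqrt5-1)/2$.*

Here $1/\alpha=1+\alpha$. Let $F$ be the Cantor function of the symmetric Cantor set with ratio $r=2^{-1/\alpha}<1/2$. It is Hölder of order $\alpha$ and satisfies $F(rx)=r^\alpha F(x)$ on $[0,1]$. At level $h$ of the construction, it increases by $2^{-h}$ on each of $2^h$ intervals of length $r^h$ and is constant on the gaps. On the unit square, let $y(u)=F(\max(u_1,u_2))$.

Put $t=r^k$ and choose $h$ with $t/2<2^{-h}\le t$. Cut both axes at the multiples of $t$ and at the endpoints of the intervals of level $h$. Take the resulting rectangles as strata, after merging those inside $[0,t]^2$ into a single stratum $A_1$. Then $n\asymp t^{-2}$ and $d_n^2\le2t^2$, so (2.2) holds as $k\to\infty$.

By self-similarity, $t^{-2-\alpha}X_1$ has a fixed bounded nondegenerate law. On any other stratum, $\max(u_1,u_2)$ ranges within one of the two intervals defining the rectangle. If this interval lies in a gap, then $X_i=0$. Otherwise the stratum has area at most $t^{1+1/\alpha}$, and $y$ oscillates on it by at most $t$. Therefore

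$$\sum_{i>1}\mathrm EX_i^2\le Kt^{-2}t^{4+2/\alpha}=Kt^{4+2\alpha}.$$

It follows that $X_1/\sigma_n$ is uniformly bounded, with variance bounded away from zero. Remark 1(b) excludes normality. ∎

**Result 6.** *Let $y$ not be almost everywhere constant. If $y\in W^{1,2}$, then $\sigma_n^2\asymp n^{-2}$ and $\Lambda_n\to0$. If $y\in W^{1,3}$, then $\Lambda_n=O(n^{-1/2})$. If $y\in W^{1,1}$ is bounded and (2.3) holds, then $\Lambda_n\to0$.*

One of the partial derivatives is nonzero on a set of positive area. By absolute continuity on lines and Result 1(c), $y$ is diffuse. Thus $\sigma_n\ge\kappa/n$.

In the first two cases, extend $y$ to a Sobolev function on $\mathbb R^2$ and put $D_xy=y(\cdot+x)-y$. By Jensen's inequality, for $p=2,3$,

$$\sum_i a_i^2\,\mathrm E|y(V_i)-\bar y_i|^p\le\sum_i\iint_{A_i\times A_i}|y(u)-y(v)|^p\,du\,dv\le\int_{\|x\|\le d_n}\|D_xy\|_p^p\,dx.$$

Since $\|D_xy\|_p\le\|x\|\,\|\nabla y\|_p$, the case $p=2$ gives the familiar bound $\sigma_n^2=O(n^{-2})$ [compare Brandolini et al. (2019)]. The case $p=3$ gives

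$$\Lambda_n\le Kd_n^{-2}\sup_{\|x\|\le d_n}\|D_xy\|_3^3,$$

which is $O(d_n)$ if $y\in W^{1,3}$.

For $y\in W^{1,2}$, use Ladyzhenskaya's planar inequality $\|g\|_4^2\le K\|g\|_2\|\nabla g\|_2$. As $x\to0$,

$$\|D_xy\|_3^3\le\|D_xy\|_2\|D_xy\|_4^2\le K\|x\|^2\|\nabla y\|_2^2\,\|D_x\nabla y\|_2=o(\|x\|^2).$$

Hence $\Lambda_n\to0$.

Finally, let $y\in W^{1,1}$ be bounded and not in $W^{1,2}$. Then (A.3) gives $n\sigma_n\to\infty$, and (A.2) gives $\Lambda_n\to0$. ∎

**Result 7.** *For the attribute $y=y_0+y_1\mathbf 1_C$ of Section 2, (2.9) holds. Under (2.3), normality holds if and only if $\{J_n\}$ has no limit point in $(0,\infty)$.*

Choose $v_i\in A_i$ and put $p_i=a(A_i\cap C)/a_i$. Then

$$y(V_i)-\bar y_i=y_1(v_i)\bigl(\mathbf 1_C(V_i)-p_i\bigr)+r_i,$$

where the $r_i$ are independent and centered, with $|r_i|\le Kd_n$. The weighted sum of the first terms has variance of order $\sum_ia_i^2p_i(1-p_i)=J_n/n^2$. The sum $\sum_ia_ir_i$ has variance $O(n^{-2})$. Together with $\sigma_n\ge\kappa/n$ from Result 2, this gives $\sigma_n^2\asymp(1+J_n)/n^2$.

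The third absolute moment of $\mathbf 1_C(V_i)-p_i$ lies between $p_i(1-p_i)/2$ and $p_i(1-p_i)$. The upper bound yields

$$\Lambda_n\le K(J_n+n^{-1/2})(1+J_n)^{-3/2}.$$

This proves (2.9) and the sufficiency of the condition.

Conversely, assume (2.3), and let $J_n$ tend to a positive finite limit along a subsequence. Along it, the variables $X_i/\sigma_n$ are uniformly bounded, while the lower bound on the third moment gives

$$\sum_i\mathrm E|X_i/\sigma_n|^3\ge\kappa J_n-Kn^{-1/2}.$$

Remark 1(b) excludes normality. ∎

**Result 8.** *The estimator (3.1) is well defined for large $n$, and $\mathrm E[s_n^2]\ge\sigma_n^2$. If $\Lambda_n\to0$, then (3.2) holds. If $y\in W^{1,2}$ is nonconstant, then (3.3) holds.*

A Lipschitz domain has the interior cone property. Hence, for some $M$ and all large $n$, each set $A\cap B(z_i,Md_n)$ contains a disc of radius $15d_n$. This disc contains two discs of radius $7d_n$ at distance $2d_n$ from each other. One of them misses $A_i$, and it has room for the three required discs.

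Each $\bar V_{ik}$ is within $2d_n$ of the center of its disc. The triangle formed by these points therefore has width at least $(5\sqrt3-4)d_n>4d_n$ in every direction. Its vertices lie in $B_i=B(z_i,(M+1)d_n)$, as do $A_i$ and all the strata used in $\widehat y_i$. Thus the barycentric coordinates of $z_i$, which are the weights of the $\bar Y_{ik}$ in $\widehat y_i$, are at most $(M+1)/4$ in absolute value.

Put $R_i=a_i(\widehat y_i-\bar y_i)$. It is independent of $X_i$, and $s_n^2=\sum_i(X_i-R_i)^2$. Hence

$$\mathrm E[s_n^2]=\sigma_n^2+\sum_i\mathrm ER_i^2.$$

Suppose that $\Lambda_n\to0$. Put $\theta=\Lambda_n^{1/2}\sigma_n/d_n^2$, and let $\pi_i$ be the projection of $\mathbb R$ onto $[-a_i\theta,a_i\theta]$. Define $Q_i=(\pi_iX_i-\pi_iR_i)^2$ and $Q=\sum_iQ_i$. Since projections are contractions, $Q\le s_n^2$. Moreover,

$$\sum_i\mathrm E(X_i-\pi_iX_i)^2\le\sum_i\frac{\mathrm E|X_i|^3}{a_i\theta}=\Lambda_n^{1/2}\sigma_n^2.$$

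By the independence of $X_i$ and $R_i$, it follows that $\mathrm EQ\ge\sum_i\operatorname{Var}[\pi_iX_i]=(1-o(1))\sigma_n^2$.

Write $k\sim i$ if $B_k$ meets $B_i$. Otherwise $Q_k$ and $Q_i$ are independent. The strata with $k\sim i$ have total area at most $Kd_n^2$, and $Q_k\le4a_kd_n^2\theta^2$. Therefore

$$\operatorname{Var}[Q]\le\sum_i\mathrm E\Bigl[Q_i\sum_{k\sim i}Q_k\Bigr]\le Kd_n^4\theta^2\,\mathrm EQ=K\Lambda_n\sigma_n^2\,\mathrm EQ.$$

So $Q/\mathrm EQ\to1$ in probability, and $P(s_n<(1-\varepsilon)\sigma_n)\to0$ for each $\varepsilon>0$. Together with normality, this proves (3.2).

Now let $y\in W^{1,2}$ be nonconstant, and extend it to $\mathbb R^2$. Subtracting an affine function $\ell$ from $y$ leaves $R_i$ unchanged, because $\mathrm E\ell(V_i)=\ell(z_i)$. Each of the three groups of strata has total area at least $\pi d_n^2\ge a_i$. Jensen's inequality and the bound on the weights then give

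$$\mathrm ER_i^2\le Ka_i\int_{B_i}(y-\ell)^2.$$

Take $\ell(v)=y(u)+\nabla y(u)\cdot(v-u)$, average over $u\in A_i$, and sum over $i$. This yields

$$\sum_i\mathrm ER_i^2\le K\int_{\|x\|\le(M+2)d_n}\|D_xy-x\cdot\nabla y\|_2^2\,dx=o(d_n^4),$$

because $\|D_xy-x\cdot\nabla y\|_2\le\|x\|\sup_{0\le t\le1}\|D_{tx}\nabla y\|_2=o(\|x\|)$. By Result 6, $\sum_i\mathrm ER_i^2=o(\sigma_n^2)$.

The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum_i\xi_i|^p\le2\sum_i\mathrm E|\xi_i|^p$ for independent centered variables and $1\le p\le2$. It gives

$$\mathrm E\Bigl|\sum_iX_i^2-\sigma_n^2\Bigr|^{3/2}\le K\Lambda_n\sigma_n^3=o(\sigma_n^3).$$

Since $|s_n-(\sum_iX_i^2)^{1/2}|\le(\sum_iR_i^2)^{1/2}$, it follows that $s_n/\sigma_n\to1$ in probability. Result 6 and Slutsky's theorem complete the proof of (3.3). ∎

**Result 9.** *Consider the square grids on the unit square, and let $\widehat v_n$ be any measurable functions of the sites and the observed values. There is a nonconstant $y$, Hölder of every order $\alpha<1$, for which $\widehat v_n/\sigma_n^2$ does not converge to 1 in probability.*

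Let $\psi_0\neq0$ be a Lipschitz function which vanishes outside the open unit square and has integral zero, and put $\psi_1=|\psi_0|$. Their variances at a uniform point of the square satisfy $v_0>v_1>0$.

Put $m_k=2^{k!}$ and $\varepsilon_k=k!/m_k$. Take mutually independent fair bits $\theta_k$ and fair signs $e_{k,z}$, and define

$$y(u)=\sum_{k\ge1}\varepsilon_k\sum_{z\in\{0,\ldots,m_k-1\}^2}e_{k,z}\,\psi_{\theta_k}(m_ku-z).$$

By (A.5), the $k$th layer has Hölder norm $O(k!\,m_k^{\alpha-1})$. Every realization is therefore Hölder of every order $\alpha<1$.

On a cell of the grid with $n=m_k^2$, the layers other than the $k$th have total oscillation

$$O\Bigl(m_k^{-1}\sum_{h<k}h!+\sum_{h>k}\varepsilon_h\Bigr)=o(\varepsilon_k).$$

Hence $n\sigma_n^2/\varepsilon_k^2=v_{\theta_k}+o(1)$ for every realization. In particular, $y$ is nonconstant.

Given the sites and the other layers, the observed values of the $k$th layer are independent fair signs multiplied by magnitudes which do not depend on $\theta_k$. The sample of size $m_k^2$ is thus independent of $\theta_k$.

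Suppose that $\widehat v_n$ were ratio-consistent for every realization. By bounded convergence, selecting whichever of $v_0$ and $v_1$ is closer to $n\widehat v_n/\varepsilon_k^2$ would identify $\theta_k$ with probability tending to one. By independence, this probability is $1/2$, a contradiction. ∎
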